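# CLOSURE IS TRACTABLE: *Sharp Partial Transportability via Minimal Transplants*

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the abduction–deduction model of domain adaptation, a latent variable with $r+1$ states produces linear shifts of rank at most $r$. A shift is valid only if it carries one finite support onto another. We ask whether this constraint can be solved exactly. Two supports of $n$ points can admit $n^{\Omega(r)}$ valid transplants. We show that, for rational supports, only $(r\log n)^{O(r^3)}$ *minimal* subspaces can carry a transplant, whatever the ambient dimension. For integer coordinates bounded by $M$, we list these subspaces deterministically in time $(2rM)^{O(r^4)}$ times a polynomial of fixed degree. Given a fit of one source, this decides closure across any number of domains and gives the exact identified set of every target prediction. In contrast, the adversary's step in Causal Robust Optimization is W[1]-hard in $r$, even for $M=2$. As a special case, finding a hypergraph isomorphism that moves at most $k$ vertices is fixed-parameter tractable in $k$ alone, without the restriction on hyperedge size in earlier algorithms.

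## 1 INTRODUCTION

Partial transportability replaces an unidentified target prediction by the set of values that the data and assumptions permit (Jalaldoust et al., 2024). Anonymous (2027) characterizes this set when domains share a response mechanism and differ in how a latent variable is inferred from the input. Domains are then related by *representation transplants*, linear maps that move inputs along a common $r$-dimensional subspace. The *closure* assumption requires each transplant to map one support onto another.

The characterization does not say how to find a valid transplant. The guarantee for Causal Robust Optimization (CRO) assumes a global search, and its implementation uses penalties and restarts. On supports of $n$ points, exhaustive search takes $n^{O(r)}$ steps. Parameterized algorithms for matching point sets are exponential in the dimension $d$ (Arvind & Rattan, 2016), which is large for a pretrained representation. Does a small number of latent states make exact inference tractable when both $n$ and $d$ are large?

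**Motivating Example.** Suppose a question carries $k$ framing cues, each positive or negative. One population sees the questions with an even number of negative cues, and another sees those with an odd number. Under uniform assignment, all moments of order below $k$ agree. Reversing any odd set of cues explains the shift, but only $k$ explanations are minimal, namely the single reversals. These $k$ alternatives require $2^{k-1}$ support points, so each further alternative doubles the support.

A form of this tradeoff holds for all rational supports. The number of minimal explanations is polylogarithmic in $n$ and independent of $d$ (Theorem 3.3). For representations of bounded precision they can be listed efficiently (Theorem 4.1), and they suffice to compute sharp bounds on target predictions (Theorem 4.2). The CRO adversary faces a harder problem, for which exhaustive search is essentially optimal (Theorem 5.1).

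**Notation.** We write $\lambda=\log_2(2n)$ and assume $n\ge2$ and $r\ge1$. The constants in $O(\cdot)$ and the degree of $\mathrm{poly}(\cdot)$ are absolute. A problem is *fixed-parameter tractable* in $k$ if it can be solved in time $f(k)$ times a polynomial in the input length. The bound $\lambda^k\le 2n\,k^k$ converts powers of $\lambda$ to this form.

## 2 VALID TRANSPLANTS

We use the population setting of Anonymous (2027), with the target support observed. Domain $s\in\{1,\dots,K,\star\}$ has support $\mathcal X_s\subset\mathbb Q^d$ of size $n$. Source $s\le K$ also has response probabilities $p_s(x)=P^s(y_1\mid x)$. Our algorithm needs only their order, including ties, which is part of the input.

An abduction matrix $A\in\mathbb R^{d\times r}$ and a deduction matrix $D\in\mathbb R^{d\times(r+1)}$ give the prediction
$$\mu_{A,D}(x)=\operatorname{softmax}(A^\top x,0)^\top\operatorname{sigmoid}(D^\top x).$$
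A tuple $\theta=(A_1,\dots,A_K,A_\star,D,B)$ with $B\in\mathbb R^{d\times r}$ is *valid* if:

1. $D^\top B=0$, every $A_s^\top B$ is invertible, and $B$ vanishes on the constant coordinates of the representation;
2. $\mu_{A_s,D}=p_s$ on $\mathcal X_s$ for every source;
3. the transplants $T_{s\to t}=I+B(A_t^\top B)^{-1}(A_s-A_t)^\top$ satisfy $T_{s\to t}\mathcal X_s=\mathcal X_t$ for all domains.

Write $\Theta$ for the set of valid tuples. Under the first condition, transplants are invertible and obey the following identities (Anonymous, 2027, Proposition 3.3):
$$A_t^\top T_{s\to t}=A_s^\top,\qquad D^\top T_{s\to t}=D^\top,\qquad T_{t\to v}T_{s\to t}=T_{s\to v}.\tag{1}$$

**Fitting and matching.** We separate fitting one source from matching the domains. Let $\mathcal F$ be any family of pairs $(A,D)$ that reproduce $p_1$. Let $\Theta_{\mathcal F}$ contain the valid tuples with $(A_1,D)\in\mathcal F$. The *identified set* at $x^\star\in\mathcal X_\star$ is
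$$\Pi_{\mathcal F}(x^\star)=\{\mu_{A_\star,D}(x^\star):\theta\in\Theta_{\mathcal F}\}.$$

**Definition 2.1 (Admissible subspace).** *A subspace is* admissible *if it lies in the range of some $B\in\mathbb R^{d\times r}$ that vanishes on the constant coordinates and has $D^\top B=0$ and $A^\top B$ invertible for some $(A,D)\in\mathcal F$.*

Admissibility involves only source 1 and passes to subspaces. For a single rational fit it is a linear algebra test. Let $C_0$ be the part of $\ker D^\top$ that vanishes on the constant coordinates. Then $C$ is admissible exactly when $C\subseteq C_0$, the map $A^\top$ is injective on $C$, and $A^\top C_0=\mathbb R^r$.

## 3 MINIMAL TRANSPLANTS

### 3.1 CLOSING SUBSPACES

Let $\mathcal S,\mathcal S'\subset\mathbb Q^d$ be finite sets of colored points, with real spans $E,E'$.

**Definition 3.1 (Matching).** *A* matching *is a linear isomorphism $T:E\to E'$ that maps $\mathcal S$ onto $\mathcal S'$ and preserves colors. Its* rank *is the dimension of*
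$$\operatorname{Mov}(T)=\{Tx-x:x\in E\}.$$
*A subspace* closes *the pair if it contains $\operatorname{Mov}(T)$ for some matching. It is* minimal *if no proper subspace closes the pair.*

For $x\in\mathcal X_1$ and $x^\star\in\mathcal X_\star$, form $K$ colored pairs. For $2\le s\le K$, color $(\mathcal X_1,\mathcal X_s)$ by response probabilities. In $(\mathcal X_1,\mathcal X_\star)$, give $x$ and $x^\star$ one color and all other points a second color.

**Lemma 3.2 (Reduction to matching).** *Some $\theta\in\Theta_{\mathcal F}$ has $T_{1\to\star}x=x^\star$ if and only if one admissible subspace closes all $K$ pairs. The set $\Pi_{\mathcal F}(x^\star)$ consists of the values $p_1(x)$ at these points $x$.*

The proof is in Section A.1. Since admissibility passes to subspaces, it is enough to examine sums of minimal closing subspaces.

### 3.2 THE NUMBER OF MINIMAL SUBSPACES

**Theorem 3.3 (Few minimal transplants).** *Any two colored $n$-point subsets of $\mathbb Q^d$ have at most $(r\lambda)^{O(r^3)}$ minimal closing subspaces of dimension at most $r$.*

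The bound involves neither $d$ nor the size of the coordinates. Section B gives supports with at least $(\log_2(n/r)-1)^r$ minimal subspaces. It also shows that rationality is necessary.

The proof grows a subspace $W$ until it contains a given minimal subspace $V$. As long as $V\not\subseteq W$, a suitable isometry that moves points only along $V\cap W$ leaves some cosets of $W$ unmatched. These cosets occur in pairs along $V$. We do not know the isometry, but a voting argument gives a short list of sets, in one of which the unmatched cosets are dense. An entropy bound then supplies a small enlargement of $W$ that captures another dimension of $V$. Sections A.2–A.4 give the details.

## 4 ALGORITHM AND GUARANTEE

We now assume that the supports lie in $\{-M,\dots,M\}^d$, as they do for a quantized representation.

**Theorem 4.1 (Listing).** *The minimal closing subspaces of dimension at most $r$ can be listed, each with a matching, in deterministic time $(2rM)^{O(r^4)}\,\mathrm{poly}(n,d)$.*

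Bounded precision makes the enlargement of $W$ computable from frequent differences between points. It also permits an isolation argument that finds the matchings inside $W$ (Section A.5). Algorithm 1 combines the resulting lists across domains.

**Algorithm 1** Can $x$ be transplanted to $x^\star$?

```
List the minimal closing subspaces of dimension ≤ r for each of the K pairs.
return SEARCH({0}).

SEARCH(C):
    if every list has a member contained in C then
        return whether C is admissible.
    Choose a list with no member contained in C.
    for each V in this list with dim(C + V) ≤ r do
        if SEARCH(C + V) then return true.
    return false.
```

**Theorem 4.2 (Sharp partial transportability).** *Running Algorithm 1 for all $x,x^\star$ decides whether $\Theta_{\mathcal F}$ is empty and computes every $\Pi_{\mathcal F}(x^\star)$. It uses*
$$(2rM)^{O(r^4)}\,\mathrm{poly}(K,n,d)$$
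*steps and admissibility tests.*

For a given rational fit of source 1, each test takes polynomial time. Exact inference is then fixed-parameter tractable in $r$ and the bit precision. For the family of all fits, the theorem reduces inference over $\Theta$ to fitting problems on one source, which we do not solve. Accepting every subspace in place of the test needs no fit and gives outer bounds valid for all of $\Theta$.

The identified sets also determine a minimax classifier, because the model leaves target input probabilities free. The supremum of the excess cross-entropy of $h$ over compatible targets is
$$\max_{x^\star}\ \max_{p\in\Pi_{\mathcal F}(x^\star)}\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(h(x^\star))\big).$$
It can be minimized separately at each input, using only the two endpoints of the identified set.

**Mislabeled hypergraphs.** Schweitzer (2011) showed that finding a graph isomorphism moving at most $k$ vertices is fixed-parameter tractable. Arvind et al. (2017a) extended this to hypergraphs, with hyperedge size as a second parameter or bounded polylogarithmically. Theorem 4.1 removes this restriction.

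**Corollary 4.3.** *Let two hypergraphs on one vertex set have total size $N$ and arbitrary hyperedge sizes. In deterministic time $(2k)^{O(k^4)}\mathrm{poly}(N)$, one can find an isomorphism moving at most $k$ vertices or report that none exists. The same holds for products of at most $k$ transpositions, and for nontrivial automorphisms of either kind.*

## 5 LOWER BOUNDS

With one source, the CRO adversary receives a classifier $h$ and maximizes
$$\mathrm{Risk}(h;\theta)=\mathbb E_{P^1}\,\ell\big(h(T_{1\to\star}X),Y\big),$$
where $\ell$ is cross-entropy. This objective depends on the images of all inputs at once.

**Theorem 5.1 (Hardness of the adversary).** *Let $K=1$ and $M=2$, and let a rational source fit be given. Finding a valid tuple whose risk is within $1/(3r^2)$ of the maximum is W[1]-hard in $r$. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(r)(nd)^{o(r)}$. This holds for 1-Lipschitz classifiers with values in $[1/3,2/3]$, whether or not the fit is held fixed.*

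The theorem concerns best responses to arbitrary classifiers in this class. On the same instances, with the fit held fixed, Theorem 4.2 computes all identified sets in time $f(r)\,\mathrm{poly}(n,d)$. Some exponential dependence on $r$ is unavoidable there too.

**Proposition 5.2 (Hardness of closure).** *For $K=2$ and $M=1$, deciding whether a valid tuple exists is NP-hard, with or without a fixed fit. Under ETH it cannot be done in time $2^{o(r)}\mathrm{poly}(n,d)$.*

Both reductions are in Section C.

## 6 CONCLUSION

Closure can admit many transplants, but it has few minimal explanations, and these determine the identified set of each target prediction. At bounded precision and for a given source fit, sharp inference is fixed-parameter tractable while the CRO adversary is W[1]-hard. The result assumes exact supports, and its constants are too large for direct use. It remains open whether the time can be made $f(r)\,\mathrm{poly}(n,d,\log M)$, and whether the exponent in Theorem 3.3 can be lowered to $O(r)$.

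## A PROOFS OF THE MAIN RESULTS

### A.1 FROM MATCHINGS TO VALID TUPLES

*Proof of Lemma 3.2.* For a valid tuple, (1) gives $\mu_{A_s,D}(T_{1\to s}x)=p_1(x)$ for every domain $s$ and every $x\in\mathcal X_1$. If $T_{1\to\star}x=x^\star$, the transplants therefore restrict to matchings of all $K$ pairs. These pairs are closed by the admissible subspace $\operatorname{range}B$. The same identity describes $\Pi_{\mathcal F}(x^\star)$.

Conversely, let $(A,D,B)$ witness admissibility, and put $V=\operatorname{range}B$. Take a matching $\tau:E\to E'$ of the pair $(\mathcal X_1,\mathcal X_s)$ with $\operatorname{Mov}(\tau)\subseteq V$. It maps $E\cap V$ onto $E'\cap V$. Extend this restriction to an automorphism of $V$. Together with $\tau$, this defines a linear map on $E+V$, which we extend by the identity on a complement. The resulting map $T_s$ is invertible on $V$ and induces the identity on $\mathbb R^d/V$. It is therefore invertible and has the form $I+BJ_s$.

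Set $A_1=A$ and $A_s^\top=A^\top T_s^{-1}$. The columns of $T_s^{-1}B$ form a basis of $V$, so $A_s^\top B$ is invertible. The equation $A^\top=A_s^\top+A_s^\top BJ_s$ gives $T_{1\to s}=T_s$. Source fit follows from (1) and preservation of colors. Closure for all pairs follows by composition. □

### A.2 MATCHINGS AS ISOMETRIES

Put $\Sigma=\sum_{x\in\mathcal S}xx^\top$ and give $E$ the inner product $u^\top\Sigma^+v$, where $\Sigma^+$ is the pseudoinverse. Define $\Sigma'$ and the inner product on $E'$ likewise. Since
$$\|u\|^2=\min\Big\{\sum_x c_x^2:\ u=\sum_{x\in\mathcal S}c_xx\Big\},$$
every matching is an isometry.

For a subspace $W$, a *$W$-isometry* is a bijective linear isometry $R:E\to E'$ with $\operatorname{Mov}(R)\subseteq W$. It need not map $\mathcal S$ to $\mathcal S'$. Let $Q,Q'$ be the orthogonal projections of $E,E'$ onto $E\cap W$ and $E'\cap W$. A $W$-isometry maps the first intersection onto the second, so $Q'R=RQ$. Two vectors of $E'$ with the same coset modulo $W$ and the same image under $Q'$ are equal. Hence, for $x\in E$ and $y\in E'$,
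$$y=Rx\quad\Longleftrightarrow\quad y-x\in W\ \text{ and }\ Q'y=R(Qx).\tag{2}$$

**Lemma A.1 (Counting in low dimension).** *There are at most $((\dim E)^2+1)^{4r}$ matchings of rank at most $r$.*

*Proof.* For distinct such matchings $T_i,T_j$, the map $g=T_i^{-1}T_j$ permutes a rational spanning set of $E$. Its trace is rational and is a sum of roots of unity, so it is an integer. Since $g\ne I$ and $\operatorname{rank}(g-I)\le2r$, we have $\operatorname{tr}(I-g)\in\{1,\dots,4r\}$. The matrix with entries
$$\prod_{k=1}^{4r}\big(\dim E-k-\operatorname{tr}(T_i^{-1}T_j)\big)$$
is therefore diagonal and nonsingular. It is also an entrywise product of $4r$ matrices of rank at most $(\dim E)^2+1$. □

Let $W_0=\operatorname{range}(\Sigma'-\Sigma)$, and write $V^\circ=\{u:u^\top v=0\text{ for all }v\in V\}$. If $V$ closes the pair, the bilinear form $u^\top(\Sigma'-\Sigma)v$ vanishes on $V^\circ\times V^\circ$. Thus $\dim W_0\le2r$ whenever a matching of rank at most $r$ exists. We assume this bound from now on.

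**Lemma A.2 (Restricting a transplant).** *Let $W\supseteq W_0$, and let $T$ be a matching with $\operatorname{Mov}(T)=V$. There is a $(V\cap W)$-isometry $R$ with $\operatorname{range}(T-R)\cap W=0$.*

*Proof.* Put $C=V\cap W$. The form $\Sigma'-\Sigma$ vanishes on $V^\circ\times V^\circ$, and also whenever one argument lies in $W^\circ$. It therefore vanishes on $C^\circ=V^\circ+W^\circ$.

Write $\Sigma=GG^\top$ and $\Sigma'=G'G'^\top$, where $G,G'$ have $\dim E$ columns. These columns are orthonormal bases of $E,E'$. If the rows of $J$ span $C^\circ$, then the rows of $JG$ and of $JG'$ have the same Gram matrix. Thus $JG=JG'O$ for an orthogonal matrix $O$, and $Gc\mapsto G'Oc$ is a $C$-isometry.

Choose a $C$-isometry $R$ minimizing $\operatorname{rank}(T-R)$. Suppose $b=Tu-Ru$ is a nonzero vector of $W$. It also lies in $V$, hence in $C$. Let $\sigma$ be the reflection of $E'$ along $b$. Then $\sigma R$ is a $C$-isometry, and $\sigma Ru=Tu$ because $\|Ru\|=\|Tu\|$. If $Tv=Rv$, then
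$$\langle b,Rv\rangle=\langle Tu,Tv\rangle-\langle Ru,Rv\rangle=0,$$
so $\sigma Rv=Tv$. The kernel of $T-\sigma R$ is thus strictly larger than that of $T-R$, a contradiction. □

### A.3 UNMATCHED FIBERS

Fix $W\supseteq W_0$. A *fiber* is a coset $z\in\mathbb R^d/W$ that meets $\mathcal S\cup\mathcal S'$. There are at most $2n$ fibers. A fiber is *good* for a $W$-isometry $R$ if $R$ maps $\mathcal S\cap z$ onto $\mathcal S'\cap z$ preserving colors. Otherwise it is *bad*.

**Lemma A.3 (Bad fibers have partners).** *Let $V\not\subseteq W$ be a minimal closing subspace. Some $(V\cap W)$-isometry has the following properties. It has a bad fiber. For every bad fiber $z$, there is a bad fiber $z+b$, where $b\in V\setminus W$ is a difference of two points of $\mathcal S\cup\mathcal S'$.*

*Proof.* By minimality, $V=\operatorname{Mov}(T)$ for a matching $T$. Take $R$ from Lemma A.2. If every fiber were good, the proper subspace $V\cap W$ would close the pair.

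Put $V'=\operatorname{range}(T-R)\subseteq V$, and give $Rx$ the color of $x$. The bijection $Rx\mapsto Tx$ from $R\mathcal S$ to $\mathcal S'$ preserves colors and cosets of $V'$. Each such coset therefore contains equally many points of a given color from the two sets.

A bad fiber $z$ contains a colored point $v$ that belongs to only one of $R\mathcal S,\mathcal S'$. By the equality of counts, $v+V'$ contains another point $v'$ of that color belonging only to the other set. The fiber of $v'$ is bad, and $v'-v\notin W$ because $V'\cap W=0$. Replace whichever of $v,v'$ came from $R\mathcal S$ by its preimage in $\mathcal S$. This changes $v'-v$ by an element of $V\cap W$ and gives the required $b$. □

**Lemma A.4 (Locating the bad fibers).** *Let $w\ge\max(1,\dim W)$ and $N_w=(4w^2+1)^{4r}$.*

*(a) There is a list of at most $2wN_w+1$ sets of fibers with the following property. For every $W$-isometry $R$ with $\dim\operatorname{Mov}(R)\le r$, some listed set $Z$ contains all bad fibers, and at least $|Z|/(2w)$ of its members are bad.*

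*(b) At most $N_w$ matchings of rank at most $r$ have $\operatorname{Mov}(T)\subseteq W$.*

*For rational $W$, both lists are computable in time polynomial in $N_w$ and the input length, apart from at most $2n$ subroutine calls. Each call lists the matchings of rank at most $r$ between subsets of $\mathcal S,\mathcal S'$ that together span at most $2w$ dimensions.*

*Proof.* For a set $\Lambda$ of fibers, let $L(\Lambda)$ be the span of the vectors $Qx$, where $x\in\mathcal S$ lies in a fiber of $\Lambda$. Start with all fibers. While the remaining set has $L\ne0$, remove an inclusion-minimal subset with the same $L$ and call it a *layer*. The fibers left at the end form the *tail*.

A layer has at most $w$ fibers, so its points span at most $2w$ dimensions. The spaces $L$ of successive layers are nested. Grouping consecutive layers with equal $L$ gives at most $w$ *blocks*.

A layer $\Lambda$ *votes* for a linear map $\rho:L(\Lambda)\to E'$ if some matching $\tau$ of rank at most $r$ between its two point sets satisfies $\rho(Qx)=Q'\tau x$ at all its points $x\in\mathcal S$. By Lemma A.1, a layer casts at most $N_w$ votes. Hence at most $2N_w$ maps receive votes from at least half the layers of a block.

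Given such a map $\rho$, say that a fiber in this block, a later block or the tail *fails* if the relation $Q'y=\rho(Qx)$ is not a color-preserving bijection between its two point sets. For each block and each such $\rho$, list the union of all earlier blocks and the failing fibers. Also list the union of all blocks and the tail fibers that fail for $\rho=0$.

Now fix $R$. A layer whose fibers are all good votes for the restriction of $R$ to its space $L$. Consider the first block in which at least half the layers are entirely good. The restriction of $R$ is one of the maps used for that block, and by (2) the failing fibers are exactly the bad ones from that block onward. If there is no such block, use the last listed set, for which (2) identifies the bad tail fibers.

In every earlier block, more than half the layers contain a bad fiber. At least a fraction $1/(2w)$ of its fibers are therefore bad. This proves (a).

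For (b), all fibers are good for $T$, and the first layer has $L=E\cap W$. The restriction of $T$ to this space is among the votes of that layer, and it determines $T$ by (2). If there are no layers, then $E\cap W=0$ and (2) leaves at most one candidate. Each candidate can be checked directly. □

### A.4 GROWING THE SUBSPACE

Say that a subspace $V$ *pairs a fraction $\delta$* of a finite set $Z$ if at least $\delta|Z|$ points of $Z$ share their coset of $V$ with another point of $Z$.

**Lemma A.5 (Independent pairings).** *If linearly independent subspaces $V_1,\dots,V_t$ each pair a fraction $\delta>0$ of a nonempty set $Z$, then $t\le\delta^{-1}\log_2|Z|$.*

*Proof.* Choose a complement $V_0$ of their sum, and write a uniform point of $Z$ as $z_0+\dots+z_t$ with $z_i\in V_i$. For $i\ge1$, the entropy of $z_i$ given all other components is at least $\delta$ bits. By the chain rule,
$$\log_2|Z|\ge\sum_{i=1}^tH(z_i\mid z_0,\dots,z_{i-1})\ge t\delta.\qquad\square$$

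*Proof of Theorem 3.3.* We build a tree of subspaces of depth $r$ with root $W_0$. A node at depth $j$ will have dimension at most $w_j=2r(3r\lambda)^j$.

For a node $W$ at depth $j<r$, consider each nonempty set $Z$ from Lemma A.4(a) with $w=w_j$. Among the subspaces of $\mathbb R^d/W$ of dimension at most $r$ that pair a fraction $1/(2w_j)$ of $Z$, choose a maximal independent family. By Lemma A.5 it has at most $2w_j\lambda$ members. The child $W'$ is the preimage of their sum. Its dimension is at most $w_j+2rw_j\lambda\le w_{j+1}$.

Let $V\not\subseteq W$ be a minimal closing subspace of dimension at most $r$. By Lemmas A.3 and A.4, its nonzero image $(V+W)/W$ pairs a fraction $1/(2w_j)$ of some nonempty listed set. By maximality, this image meets $W'/W$ nontrivially for the corresponding child. Hence
$$\dim(V\cap W')>\dim(V\cap W).\tag{3}$$
It follows that some node contains $V$.

Put $w=w_r$. By Lemma A.4(b), each node contains at most $N_w$ of the subspaces being counted. Their total number is at most
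$$(r+1)(2wN_w+1)^rN_w=w^{O(r^2)}=(r\lambda)^{O(r^3)}.\qquad\square$$

### A.5 MATCHINGS IN LOW DIMENSION

The subspaces above have dimension polylogarithmic in $n$, so time exponential in their dimension would be too large. The next lemma keeps the dimension out of the exponent.

**Lemma A.6.** *Suppose $\mathcal S,\mathcal S'\subseteq\{-M,\dots,M\}^d$ have at most $n$ points each and together span at most $w$ dimensions. Their matchings of rank at most $r$ can be listed in deterministic time $(rMw\lambda)^{O(r^2)}\mathrm{poly}(n,d)$.*

*Proof.* Keep at most $w$ coordinates on which projection is injective on the joint span. We may thus assume $d\le w$. Fix a matching $T$ with $V=\operatorname{Mov}(T)$ of dimension $k$, where $1\le k\le r$. The identity is checked separately.

*One functional determines $V$.* Given a linear functional $f$, let $F_i$ be the set of its maximizers among the points of $\mathcal S$ outside $\operatorname{span}(F_1\cup\dots\cup F_{i-1})$. Continue until these sets span $E$. Define $F_i'$ from $\mathcal S'$ in the same way, and put
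$$V_f=\operatorname{span}\{y-x:x\in F_i,\ y\in F_i'\text{ for some }i\}.$$
Call $f$ *isolating* if it vanishes on $V$ and each $F_i$ lies in a single coset of $V$. In that case $f\circ T=f$, so $TF_i=F_i'$ by induction, and $V_f\subseteq V$. Also $V_f$ contains $Tx-x$ for a spanning set of points $x$. Hence $V_f=V$.

*Coordinates modulo $V$.* Let the columns of $\Gamma\in\mathbb Z^{d\times k}$ be a basis of $V$ consisting of vectors $Tx-x$ with $x\in\mathcal S$. Choose a set $J$ of $k$ rows with $\Gamma_J$ invertible. The linear map
$$\xi(x)=\det(\Gamma_J)\,x-\Gamma\operatorname{adj}(\Gamma_J)\,x_J$$
has kernel $V$. Up to sign, its nonzero coordinates are minors of order $k+1$ of $[\Gamma\ x]$. On $\mathcal S$ they are integers bounded by $\Delta=(r+1)!\,(2M)^{r+1}$.

Take a prime $\nu$ with $2\Delta+n^2d<\nu\le2(2\Delta+n^2d)$. For $a\in\mathbb F_\nu$, put $u(a)=(a^{j-1}\bmod\nu)_{j\le d}$. If $x,x'\in\mathcal S$ lie in different cosets of $V$, then $u(a)^\top\xi(x-x')$ is, modulo $\nu$, a nonzero polynomial in $a$ of degree below $d$. Some $a$ avoids the roots of all these polynomials.

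Put $\beta=d^3\Delta\lceil\log_2\nu\rceil$ and $t=\lceil\log_\beta\nu\rceil$. Expand $u(a)=\sum_{i=1}^t\beta^{i-1}u_i$ with $u_i\in\{0,\dots,\beta-1\}^d$. The map
$$\zeta(x)=\big(u_1^\top\xi(x),\dots,u_t^\top\xi(x)\big)$$
separates the cosets of $V$ that meet $\mathcal S$. Its coordinates on $\mathcal S$ are integers bounded by $\beta d\Delta$.

*An isolating combination.* For $1\le j\le\dim E$, let $\mathcal A_j$ contain the sums of $\zeta$ over linearly independent $j$-subsets of $\mathcal S$. Draw $c$ uniformly from $\{1,\dots,\beta^3\}^t$.

Fix all coordinates of $c$ except $c_i$. The function $c_i\mapsto\max_{v\in\mathcal A_j}c^\top v$ is convex and piecewise linear, with integer slopes bounded by $\beta d^2\Delta$. It has at most $2\beta d^2\Delta$ breakpoints, and two maximizers can differ in coordinate $i$ only at a breakpoint. The probability that some $\mathcal A_j$ has two maximizers is thus at most
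$$td\cdot2\beta d^2\Delta/\beta^3\le2/\beta<1.$$
Fix $c$ for which all maximizers are unique. Put $u=\sum_ic_iu_i$ and $f=u^\top\xi=c^\top\zeta$.

Let $x,x'\in F_i$. The greedy algorithm for the linear matroid of $\mathcal S$, with weights $f$, can first select a basis of $\operatorname{span}(F_1\cup\dots\cup F_{i-1})$ and then select either $x$ or $x'$. Both resulting independent sets have maximum weight for their size. Uniqueness gives $\zeta(x)=\zeta(x')$, so $x-x'\in V$. Thus $f$ is isolating.

*Enumeration.* We have $\|u\|_1\le td\beta^4\le\beta^5$ and
$$f(x)=\det(\Gamma_J)\,u^\top x-(u^\top\Gamma)\operatorname{adj}(\Gamma_J)\,x_J.$$
The vector $u$ is determined by $(a,c)$, which has at most $\nu\beta^{3t}\le\beta^3\nu^4$ values. The remaining data $(k,J,\Gamma_J,u^\top\Gamma)$ have at most
$$r\,d^r(4M+1)^{r^2}(4M\beta^5+1)^r$$
values. Enumerating them gives $(rMw\lambda)^{O(r^2)}n^8$ functionals, and $V$ is among their spaces $V_f$.

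For each $V_f$ of dimension at most $r$, apply (2) with $W=V_f$. Choose at most $r$ points $x\in\mathcal S$ whose projections $Qx$ span $E\cap V_f$. Their images determine any matching with $\operatorname{Mov}(T)\subseteq V_f$. Each coset $x+V_f$ contains at most $(2M+1)^r$ grid points, so at most $(2M+1)^{r^2}$ candidates remain. Check each one and remove duplicates. □

### A.6 THE ALGORITHM

*Proof of Theorem 4.1.* Put $q=(4M+1)^r$. We modify the tree of Section A.4, now with $w_j=2r(3q\lambda)^j$.

For a node $W$ at depth $j<r$ and a nonempty listed set $Z$, call a difference $b\notin W$ of two points of $\mathcal S\cup\mathcal S'$ *frequent* if
$$|\{z\in Z:z+b\in Z\}|\ge\frac{|Z|}{2w_jq}.$$
The child $W'$ is spanned by $W$ and all frequent differences, and is computable in polynomial time. Lemma A.5, applied to lines in $\mathbb R^d/W$, gives $\dim W'\le w_j+2w_jq\lambda\le w_{j+1}$.

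Let $V\not\subseteq W$ be a minimal closing subspace of dimension at most $r$. A vector of $V$ is determined by at most $r$ fixed coordinates, so $V$ contains at most $q$ differences of grid points. By Lemmas A.3 and A.4 and the pigeonhole principle, one of them is frequent for some listed $Z$. Hence (3) holds for some child, and some node contains $V$.

At every node, list the matchings of Lemma A.4(b), using Lemma A.6 for all subroutine calls. Their spaces $\operatorname{Mov}(T)$ close the pair and include all minimal closing subspaces of dimension at most $r$. Keep the inclusion-minimal ones.

Every node is spanned by columns of $\Sigma'-\Sigma$ and differences of input points, so the linear algebra has polynomial bit complexity. Since $w_r=(M\lambda)^{O(r^2)}$, there are $w_r^{O(r^2)}=(M\lambda)^{O(r^4)}$ nodes. Each costs $(rM\lambda)^{O(r^4)}\mathrm{poly}(n,d)$. The inequality $\lambda^k\le2nk^k$, applied once to the total, gives the stated bound. □

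*Proof of Theorem 4.2.* If Algorithm 1 accepts, it has found an admissible subspace closing every pair. Conversely, suppose $C^\ast$ is such a subspace. Every list has a member inside $C^\ast$, so some branch stays inside $C^\ast$ and ends at an admissible subspace. Lemma 3.2 now gives the identified sets, which are empty exactly when $\Theta_{\mathcal F}$ is empty.

Each recursive call increases $\dim C$, so the depth is at most $r$. By Theorem 3.3 the search has $(r\lambda)^{O(r^4)}$ nodes. There are $n^2$ choices of $(x,x^\star)$, and Theorem 4.1 supplies the lists. □

*Proof of Corollary 4.3.* Represent vertex $v$ by $2e_v$ in one color, and each hyperedge by its indicator vector in another. Matchings are exactly the permutation matrices of isomorphisms. The rank of a matching is the least number of transpositions with that product. Its moved vertices are the coordinates that do not vanish on $\operatorname{Mov}(T)$, and their number is at least the rank.

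Neither quantity increases when $\operatorname{Mov}(T)$ shrinks. It therefore suffices to inspect the output of Theorem 4.1 with $r=k$ and $M=2$. For a nontrivial automorphism, try each pair $u\ne v$, giving a new color to $u$ in one copy and to $v$ in the other. □

## B A FINITE EXAMPLE

Take a set of *variables* and a family of *checks*, each containing at least two variables. Introduce a coordinate vector $e_i$ for each variable, and a separate tag coordinate for each variable and each check. Both supports contain the class $\{t_i+e_i,\ t_i-e_i\}$ for variable $i$, where $t_i$ is its tag. For check $c$ with tag $t_c$, they contain the class
$$\Big\{t_c+\sum_{i\in c}\epsilon_ie_i:\ \epsilon_i=\pm1\Big\},$$
restricted to $\prod_i\epsilon_i=1$ in $\mathcal S$ and to $\prod_i\epsilon_i=-1$ in $\mathcal S'$. Each class has its own color.

The centroid of each class is its tag. A matching therefore fixes the tags and sends each $e_i$ to $\pm e_i$. Such a map is a matching exactly when it reverses an odd number of variables in every check. Its rank is the number of reversed variables.

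With $r$ disjoint checks of size $k$, we have $n=r(2k+2^{k-1})\le r2^{k+1}$. The minimal closing subspaces are obtained by choosing one variable from each check. There are $k^r\ge(\log_2(n/r)-1)^r$ of them.

Theorem 3.3 fails for real coordinates. A regular $n$-gon and its rotation by $\pi/n$ are exchanged by $n$ reflections, which give $n$ minimal closing lines.

## C HARDNESS REDUCTIONS

We use two standard facts. Finding an $r$-clique in a $d$-vertex graph is W[1]-hard and, under ETH, cannot be done in time $f(r)d^{o(r)}$ (Chen et al., 2006). Max-Cut on multigraphs with $a$ vertices and $b$ edges is NP-hard and, under ETH, cannot be solved in time $2^{o(a+b)}$. The latter follows from sparsification (Impagliazzo et al., 2001) and the linear-size reduction through not-all-equal 3-SAT.

*Proof of Theorem 5.1.* Take a graph on $[d]$ and $2\le r<d$. Let
$$\mathcal X_1=\mathcal X_\star=\{e_i+e_j:i\le j\},\qquad A=[e_1\ \cdots\ e_r],\qquad D=[\mathbf 1\ \cdots\ \mathbf 1\ {-\mathbf 1}],$$
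and put $p_1=\mu_{A,D}$. Call the points $e_i+e_j$ with $i<j\le r$ *anchors*. They share a response probability $p$, and
$$2p-1=\tanh(1)\Big(1-\frac{2}{2\mathrm e+r-1}\Big)>\frac12.$$
Let $\eta=1/(4r^2)$. The source input is a uniform anchor with probability $1-\eta$, and a uniform support point otherwise.

Every valid transplant permutes the extreme points $2e_i$, so it is a permutation matrix. Conversely, for any $r$-set $J$, let $\pi$ swap $[r]\setminus J$ with $J\setminus[r]$. For $i\le r$, let column $i$ of $B$ be $e_i-e_{\pi(i)}$ if $\pi$ moves $i$, and $e_i-e_{r+1}$ otherwise. Then $A^\top B=I$ and $D^\top B=0$. Section A.1 gives a valid tuple with fit $(A,D)$ and transplant $\pi$.

Set $h(e_i+e_j)=1/3$ when $ij$ is an edge, and $h=2/3$ at the other support points. Distinct support points are at distance at least one, so $h$ has a 1-Lipschitz extension with values in $[1/3,2/3]$. If a transplant maps $[r]$ to a set of edge density $\varrho$, its risk is
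$$\log\tfrac32+\log2\,\big[(1-\eta)\big(1-p+(2p-1)\varrho\big)+\eta\vartheta\big]$$
for some $\vartheta\in[0,1]$. A nonclique has $\varrho<1-2/r^2$. The risk of any clique therefore exceeds that of any nonclique by at least
$$\log2\,\big[(1-\eta)/r^2-\eta\big]>1/(3r^2).$$
An approximate maximizer thus reveals an $r$-clique whenever one exists, and $n=O(d^2)$. □

*Proof of Proposition 5.2.* Take a multigraph with $a$ vertices and $b$ edges, and a target cut size $k\le b$. In the construction of Section B, use variables $v,v'$ and the check $\{v,v'\}$ for each vertex. For each edge $g=uv$, use a variable $g$ and the check $\{u,v,g\}$.

A matching reverses exactly one of $v,v'$, which defines a cut. It reverses $g$ exactly when that edge is uncut. A matching of rank at most $r=a+b-k$ therefore exists exactly when some cut has at least $k$ edges.

Let $\mathcal X_1=\mathcal X_\star=\mathcal S$ and $\mathcal X_2=\mathcal S'$. Number the classes, and give class $j$ the response probability $\operatorname{sigmoid}(j)$. These probabilities are fitted by taking every column of $D$ equal to $\sum_jj\,t_j$, with any $A$. Choose a Vandermonde matrix $A$, so that any $r$ of its rows are independent. The span of any set of at most $r$ variable coordinates is then admissible.

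By Section A.1, a matching of rank at most $r$, together with the identity for the target, gives a valid tuple with this fit. Conversely, any valid tuple gives such a matching. □

## D RELATED WORK

**Partial transportability and domain maps.** Jalaldoust et al. (2024) introduced CRO and bound target functionals by optimizing over compatible causal models. Transplants, closure and the set $\Theta$ are due to Anonymous (2027). Gulrajani & Hashimoto (2022) trace ambiguity in linear domain maps to symmetries of the input distribution, and give tractable sufficient certificates of identifiability. Their constraint matches distributions. Ours matches supports, and Theorem 4.2 returns the remaining ambiguity when identification fails.

**Small isomorphisms and point sets.** The closest algorithms are those of Schweitzer (2011) and Arvind et al. (2017a; 2017b; 2021), which concern permutations of known coordinates. For unrestricted hyperedges and color classes, the latter authors obtain fixed-parameter algorithms with a graph isomorphism oracle. Corollary 4.3 needs no oracle. It treats weight at most $k$, whereas they also treat exact weight, and Schweitzer's $k^{O(k)}$ dependence remains better for graphs.

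Congruence of rational point sets is fixed-parameter tractable in the ambient dimension (Evdokimov & Ponomarenko, 1997), with dependence $d^{O(d)}$ at any precision (Arvind & Rattan, 2016). At bounded precision, Theorem 4.1 allows general linear maps and replaces the dimension by the rank of the displacement.

**Techniques.** Several steps adapt known ideas:

- Whitening to turn linear equivalence into isometry is standard (Bremner et al., 2014).
- Lemma A.1 combines Blichfeldt's trace argument with the polynomial bound for sets with few distances (Delsarte et al., 1977).
- Lemma A.2 uses the reflection step of the Cartan–Dieudonné theorem. It is related to the factorization of Brady & Watt (2002) and is a linear analogue of Schweitzer's shortening of permutations.
- Lemma A.5 is a case of Han's inequality.
- The isolation step in Lemma A.6 follows Mulmuley et al. (1987), with the reduction of randomness in Chari et al. (1995) and Klivans & Spielman (2001).

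The steps specific to this paper are the voting argument for unmatched fibers, the growth of the subspace, and the recovery of $\operatorname{Mov}(T)$ from a single isolating functional.
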